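# A short small-gain proof of linear convergence for CoNet-GIANT

Claude

*Autonomous unpublished manuscript*

**Abstract.** CoNet-GIANT, due to Das and Dey, is a distributed Newton-type algorithm with compressed communication. Its main convergence theorem says that the errors decay like $\rho(A)^t$ whenever an explicit $5\times5$ matrix $A$ has spectral radius $\rho(A)<1$. We prove this theorem from one estimate for compressed averaging, used twice, and one descent inequality. The hypotheses and the rate are unchanged. The argument also admits step-sizes of order $1/\kappa$, where $\kappa$ is the condition number, whereas $\rho(A)<1$ confines them to order $1/\kappa^3$. It does not use the key lemma of the original proof, which we show is false as stated.

## I. Introduction

Das and Dey [1] built CoNet-GIANT by combining the local Newton steps of Network-GIANT [2] with the compression of differences used in [3]–[5]. Their analysis follows [6] and [5]. It derives a separate recursion for each of five mean-square errors, tuning Young's inequality in each, and then verifies row by row that the resulting matrix is stable. We know of no other proof for this algorithm.

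The closest analyses treat either curvature or compression. Without compression, gradient tracking with local preconditioners is handled by $3\times3$ systems involving the function value in [7] and [8]. With compression, Lyapunov functions for first-order gradient tracking are constructed in [9] and [10].

Our tools are known. Small-gain arguments in truncated, exponentially weighted norms were brought to gradient tracking by Nedić, Olshevsky and Shi [11]. Sun, Daneshmand and Scutari [12] combined them with descent of the objective and bounded the network errors by the lengths of the local steps. Their argument, which has no compression, is the nearest to ours. Polarizing the descent inequality and keeping its negative term is familiar from [13] and [9]. The one-step identities for the compression module are those of [5] and [1].

This article contributes the following.

- We treat the decision variable and the gradient tracker as one system with two different inputs, and bound its gain once by the triangle inequality. In the metric of the inverse local Hessians, a single scalar inequality then gives convergence (Lemma III.1).
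- We deduce the main theorem of [1], with its exact rate (Theorem III.1).
- We give two explicit step-size conditions that contain those of [1] (Theorem III.2).

*Organization.* §II fixes the setting and §III states the results. §IV gives counterexamples to two statements of [1]. The remaining proofs are in Appendix A.

## II. Problem formulation and notations

*Notations.* We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm and $\rho(\cdot)$ for the spectral radius. If $Z\in\mathbb R^{n\times p}$ has rows $z_i^\top$, then $\bar z=\frac1n\sum_i z_i$ and $Z^\perp=Z-\mathbf 1\bar z^\top$. For a sequence, $\Delta Z(t)=Z(t+1)-Z(t)$.

### A. Problem description

A connected network of $n\ge2$ agents seeks the minimizer $x^*$ of $f=\frac1n\sum_{i=1}^n f_i$ on $\mathbb R^p$. Agent $i$ knows only $f_i$.

### B. Standing assumptions

**Assumption II.1.** The weight matrix $W$ is doubly stochastic, and $\nu:=1-\|W-\frac1n\mathbf 1\mathbf 1^\top\|_2>0$.

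This holds for the weights of [1] on a connected graph. Symmetry is not needed. Put $\phi=\|I-W\|_2$. The triangle inequality on $\mathbf 1^\perp$ gives $\nu\le\phi\le2$.

**Assumption II.2.** Each $f_i$ is twice differentiable, with $\mu I\preceq\nabla^2f_i\preceq LI$ and $\mu>0$. We put $\kappa=L/\mu$.

### C. Compression operators

**Definition II.1** ([5], [1]). A random map $\mathcal Q$ on $\mathbb R^p$ is a *general compression operator* if there are $C,r>0$ and $\delta\in(0,1]$ such that, for all $x$,

$$
\mathbb E\|\mathcal Q(x)-x\|^2\le C\|x\|^2,\qquad \mathbb E\|\mathcal Q(x)/r-x\|^2\le(1-\delta)\|x\|^2. \tag{1}
$$

It acts on matrices row by row, with fresh randomness for each message.

## III. CoNet-GIANT and its analysis

### A. Key steps of CoNet-GIANT

Fix $\eta>0$, $\gamma\in(0,1]$ and $\alpha_x,\alpha_s\in(0,1/r]$. The algorithm keeps decision variables $X$, gradient trackers $S$ and reference states $H_x,H_s$, all in $\mathbb R^{n\times p}$. Let $(Z,z)$ stand for either $(X,x)$ or $(S,s)$, and put $R_z=Z-H_z$. Both pairs obey

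$$
\Delta H_z=\alpha_z\mathcal Q(R_z),\qquad \Delta Z=-\gamma(I-W)\bigl(H_z+\mathcal Q(R_z)\bigr)+U_z, \tag{2}
$$

with the same message $\mathcal Q(R_z)$ in the two equations. Only the inputs differ:

$$
U_x(t)=-\eta P(t),\qquad U_s(t)=\nabla F(X(t+1))-\nabla F(X(t)).
$$

Here $\nabla F(X)$ has rows $\nabla f_i(x_i)^\top$, and $P$ has rows $p_i^\top$, where

$$
p_i=B_i^{-1}s_i,\qquad B_i=\nabla^2f_i(x_i).
$$

The initial state is deterministic and arbitrary, except that $S(0)=\nabla F(X(0))$. This is Algorithm 1 of [1], whose additional variables only store products with $W$.

By (1) and induction, all iterates have finite second moments. Averaging the rows of (2) gives

$$
\Delta\bar x=-\eta\bar p,\qquad \bar s=\tfrac1n\textstyle\sum_i\nabla f_i(x_i). \tag{3}
$$

### B. Convergence analysis

The optimization, consensus, tracking and compression errors form the vector

$$
e(t)=\mathbb E\bigl(\|\bar x(t)-x^*\|^2,\ \|X^\perp(t)\|^2,\ \|S^\perp(t)\|^2,\ \|R_x(t)\|^2,\ \|R_s(t)\|^2\bigr).
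$$

The assumptions of §II are in force throughout. Put

$$
\tilde\rho=1-\gamma\nu,\qquad b=\gamma\phi,\qquad q_z=\sqrt{1-\alpha_zr\delta}.
$$

**Lemma III.1.** *Let $\max\{\tilde\rho,q_x,q_s\}<\lambda<1$, and define*

$$
\sigma=\lambda-\tilde\rho,\quad N=1+\frac b\sigma,\quad \ell_z=\frac{b\sqrt C\,N}{\lambda-q_z},\quad \Gamma=\frac{\eta\kappa}{\sigma(1-\ell_x)}\sqrt{1+\frac{N^2}{(1-\ell_s)^2}}.
$$

*If $\ell_x,\ell_s<1$ and*

$$
\frac\kappa\eta(1-\lambda^2)\le2-4\Gamma, \tag{4}
$$

*then $\sum_t\lambda^{-2t}e(t)$ is finite. In particular, $e(t)=\mathcal O(\lambda^{2t})$.*

*Sketch of the proof.* The number $\ell_z$ bounds the gain of the compression loop in (2). When it is below one, the network errors are controlled by the input. Applying this to $X$ and then to $S$ shows that $S$ approximates the true gradient with relative error $\Gamma$. Condition (4) says that descent at rate $\lambda^2$ tolerates this error. The full proof is in Appendix A, parts A and B.

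The matrix $A$ of [1] plays no part in that proof. We need it only to state the theorems of [1]. Choose $\tau_z>1$ with $c_z:=\tau_zq_z^2<1$, and put $\bar\tau_z=3\tau_z/(\tau_z-1)$. For $v=(v_0,a_x,a_s,h_x,h_s)$, define, first for $z=x$ and then for $z=s$,

$$
u_x=\frac{\eta^2}{\mu^2}(4nL^2v_0+4L^2a_x+2a_s),\quad u_s=L^2m_x,\quad w_z=Cb^2h_z+u_z,\quad m_z=3(b^2a_z+w_z).
$$

Then $Av=(v_0',a_x',a_s',h_x',h_s')$, where

$$
\begin{aligned}
v_0'&=\Bigl(1-\frac{3\eta}{2\kappa}+\frac{\eta^3}{2\kappa^3}\Bigr)v_0+\frac{\eta^2+2\eta\kappa}{n\mu^2}(L^2a_x+a_s),\\
a_z'&=\frac{1+\tilde\rho^2}{2}\,a_z+\frac{2w_z}{1-\tilde\rho},\qquad h_z'=c_zh_z+\frac{\bar\tau_z}{3}\,m_z.
\end{aligned} \tag{5}
$$

These are the coefficients derived in the appendix of [1]. Display (7) there miscopies two of them: it has $C^2$ for $C$ in entry $(2,4)$ and omits the factor $C$ in entry $(5,5)$. We use the derived values, from Steps 2 and 5 of that appendix.

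**Theorem III.1** (the main theorem, [1, Theorem III.1]). *If $\rho(A)<1$, then $e(t)=\mathcal O(\rho(A)^t)$.*

*Proof.* We check the hypotheses of Lemma III.1 for $\lambda=\sqrt{\rho(A)}$. The matrix $A$ is nonnegative and irreducible, so the Perron–Frobenius theorem gives a vector $v>0$ with $Av=\lambda^2v$. By (5), $\lambda>\max\{\tilde\rho,q_x,q_s\}$, and

$$
\begin{aligned}
2w_z&\le(1-\tilde\rho)(\lambda^2-\tilde\rho)\,a_z\le\sigma^2a_z,\\
m_z&=(1-1/\tau_z)(\lambda^2-\tau_zq_z^2)\,h_z\le(\lambda-q_z)^2h_z.
\end{aligned} \tag{6}
$$

The gaps in the two right-hand inequalities are $\tilde\rho(1-\lambda)^2a_z$ and $(\lambda-\tau_zq_z)^2h_z/\tau_z$. It follows that

$$
m_z\ge3(1+2b^2/\sigma^2)w_z\ge2N^2w_z,
$$

$$
0<u_z=w_z-Cb^2h_z\le(1-2\ell_z^2)w_z\le2(1-\ell_z)^2w_z.
$$

Hence $\ell_z<1$, and both $\sigma^2a_z$ and $m_z/N^2$ are at least $u_z/(1-\ell_z)^2$. Since $u_s=L^2m_x$,

$$
L^2a_x+a_s\ge\frac{\mu^2\Gamma^2}{\eta^2}\,u_x\ge4nL^2\Gamma^2v_0.
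$$

The first row of (5) now gives

$$
\frac\kappa\eta(1-\lambda^2)\le\frac32-8\kappa^4\Gamma^2\le2-4\Gamma, \tag{7}
$$

because $\kappa\ge1$ and $(1-4\Gamma)^2\ge0$. This is (4). ∎

**Remark III.1** (Dependence on $\kappa$). By (7), $\rho(A)<1$ implies $\kappa^2\Gamma<1/2$. Also $\Gamma\ge\eta\kappa b/\sigma^2$ and $\sigma<\gamma\nu$. So $\rho(A)<1$ is possible only if

$$
\eta<\frac{\gamma\nu^2}{2\kappa^3\phi}. \tag{8}
$$

Lemma III.1 has no such restriction, as the next theorem shows.

The sufficient conditions of [1, Theorem III.2] involve auxiliary numbers $\varepsilon_1,\dots,\varepsilon_5>0$ and $\hat\varepsilon=2n\varepsilon_1+2\varepsilon_2+\varepsilon_3$. We need only four of them, weakened by dropping positive terms from denominators:

$$
\begin{gathered}
3\varepsilon_2+3C\varepsilon_4+C\varepsilon_5\le\frac{\nu^2\varepsilon_3}{24\phi^2},\qquad \eta\le\frac{\gamma\nu}{4\kappa}\sqrt{\frac{\varepsilon_2}{\hat\varepsilon}},\\
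\gamma^2\le\frac{(1-c_x)\varepsilon_4}{2\bar\tau_x\hat\varepsilon},\qquad \gamma^2\le\frac{(1-c_s)\varepsilon_5}{6\bar\tau_s\hat\varepsilon}.
\end{gathered} \tag{9}
$$

**Theorem III.2.** *Let $\omega=1-\max\{q_x,q_s\}$.*

*(a) If*

$$
\gamma\le\frac{\nu\omega}{10\phi^2\sqrt C}\qquad\text{and}\qquad\eta\le\frac{\gamma\nu^2}{30\kappa\phi}, \tag{10}
$$

*then $e(t)=\mathcal O\bigl((1-\min\{\eta/\kappa,\ \omega/5\})^t\bigr)$.*

*(b) Conditions (9) imply (10). Thus the hypotheses of [1, Theorem III.2], exactly as printed, imply linear convergence.*

*(c) If (9) holds and $n\varepsilon_1\ge6\kappa^4(\varepsilon_2+\varepsilon_3)$, then $\rho(A)<1$.*

The proof is in Appendix A, part C. When $C\ge1/3600$, (10) gives $\eta\le\omega/5$, so the rate in (a) is $1-\eta/\kappa$.

Part (c) gives the conclusion of [1, Theorem III.2] after one correction. The extra hypothesis is printed there with $\varepsilon_3/L^2$ in place of $\varepsilon_3$, because a factor $L^2$ of the test vector is lost in the first row. Example IV.2 shows that a correction is necessary.

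## IV. Examples

Neither example is used in the proofs.

**Example IV.1** (The one-step inequality fails). Lemma III.1 of [1] asserts that $e(t+1)\le Ae(t)$ for small $\eta$. Take $n=p=2$, $X(0)=0$ and $f_i(x)=\frac12x^\top B_ix+g^\top x$, where

$$
B_1=\begin{pmatrix}1&0\\0&400\end{pmatrix},\quad B_2=\begin{pmatrix}2&20\\20&800\end{pmatrix},\quad d=\begin{pmatrix}1\\-1\end{pmatrix},\quad g=\tfrac12(B_1+B_2)d.
$$

Then $x^*=-d$ and $X^\perp(0)=S^\perp(0)=0$, so the first row of (5) predicts that $\|\bar x-x^*\|$ decreases in the first step. However, $\bar x(1)-x^*=d-\eta Md$, with

$$
M=\tfrac14(B_1^{-1}+B_2^{-1})(B_1+B_2)=\frac16\begin{pmatrix}7&20\\1/20&7\end{pmatrix}.
$$

Since $d^\top Md<0$, the distance increases for every $\eta>0$. Step 1 of the proof in [1] bounds $\|I-\eta M\|_2$ as though $M$ were symmetric.

**Example IV.2** (The printed conditions do not imply $\rho(A)<1$). Take $C=1$, so that the two miscopied entries make no difference. Take a network with $\phi\ge12\nu$, such as a long ring. Choose

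$$
\varepsilon_2=\varepsilon_4=\varepsilon_5=1,\quad \varepsilon_3=\kappa^4=\mu^2=\frac{168\phi^2}{\nu^2},\quad n\varepsilon_1=12\kappa^4,\quad \eta=\frac{\gamma\nu}{24\kappa^3}.
$$

Then $\hat\varepsilon\le36\kappa^4$, and substitution shows that all the printed hypotheses of [1, Theorem III.2] hold for small $\gamma$. But (8) fails, so $\rho(A)\ge1$. The algorithm still converges linearly, by Theorem III.2(b).

## V. Conclusion

Linear convergence of CoNet-GIANT follows from a gain bound for compressed averaging and a descent inequality. The argument recovers the rate stated in [1] and enlarges the range of step-sizes. It uses the matrices $B_i$ only through their symmetry and the bounds $\mu I\preceq B_i\preceq LI$, so it also covers approximate Hessians with these properties.

## References

[1] S. Das and S. Dey, "CoNeT-GIANT: A compressed Newton-type fully distributed optimization algorithm," arXiv:2510.08806, 2025.

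[2] A. Maritan, G. Sharma, L. Schenato, and S. Dey, "Network-GIANT: Fully distributed Newton-type optimization via harmonic Hessian consensus," arXiv:2305.07898, 2023.

[3] A. Koloskova, S. U. Stich, and M. Jaggi, "Decentralized stochastic optimization and gossip algorithms with compressed communication," arXiv:1902.00340, 2019.

[4] X. Liu, Y. Li, R. Wang, J. Tang, and M. Yan, "Linear convergent decentralized optimization with compression," arXiv:2007.00232, 2020.

[5] Y. Liao, Z. Li, K. Huang, and S. Pu, "A compressed gradient tracking method for decentralized optimization with linear convergence," *IEEE Trans. Automat. Control*, vol. 67, no. 10, pp. 5622–5629, 2022.

[6] G. Qu and N. Li, "Harnessing smoothness to accelerate distributed optimization," *IEEE Trans. Control Netw. Syst.*, vol. 5, no. 3, pp. 1245–1260, 2018.

[7] J. Zhang, H. Liu, A. M.-C. So, and Q. Ling, "Variance-reduced stochastic quasi-Newton methods for decentralized learning: Part I," arXiv:2201.07699, 2022.

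[8] S. Das, L. Schenato, and S. Dey, "On convergence analysis of Network-GIANT: An approximate Hessian-based fully distributed optimization algorithm," arXiv:2602.14830, 2026.

[9] H. Zhao, B. Li, Z. Li, P. Richtárik, and Y. Chi, "BEER: Fast $O(1/T)$ rate for decentralized nonconvex optimization with communication compression," in *NeurIPS*, 2022.

[10] L. Xu, X. Yi, G. Wen, Y. Shi, K. H. Johansson, and T. Yang, "Compressed gradient tracking algorithms for distributed nonconvex optimization," arXiv:2310.18871, 2023.

[11] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," arXiv:1607.03218, 2016.

[12] Y. Sun, A. Daneshmand, and G. Scutari, "Distributed optimization based on gradient-tracking revisited: Enhancing convergence rate via surrogation," arXiv:1905.02637, 2019.

[13] Z. Li, H. Bao, X. Zhang, and P. Richtárik, "PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization," in *ICML*, 2021.

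## Appendix A. Proofs

### A. Technical results

Fix $\lambda$ as in Lemma III.1. For a random sequence $Y$ and a horizon $T$, put

$$
\|Y\|_T^2=\sum_{t=0}^T\lambda^{-2t}\,\mathbb E\|Y(t)\|^2.
$$

Write $y_T\le^+y'_T$ if $y_T\le y'_T+K$ for an *additive* constant $K$ independent of $T$. Shifting the index of summation gives

$$
\lambda\|Y\|_T\le^+\|Y(\cdot+1)\|_T. \tag{11}
$$

**Lemma A.1.** *If $\ell_z<1$, the system (2) satisfies*

$$
\sigma\|Z^\perp\|_T\le^+\frac{\|U_z\|_T}{1-\ell_z},\qquad (\lambda-q_z)\|R_z\|_T\le^+\|\Delta Z\|_T\le^+\frac{N\|U_z\|_T}{1-\ell_z}.
$$

*Proof.* Drop the index $z$. Absorb the compression error into the input by setting $V=U+\gamma(I-W)(R-\mathcal Q(R))$. Then (2) gives

$$
\begin{aligned}
Z^\perp(\cdot+1)&=\bigl((1-\gamma)I+\gamma W\bigr)Z^\perp+V^\perp,\\
\Delta Z&=V-\gamma(I-W)Z^\perp,\\
R(\cdot+1)&=R-\alpha\mathcal Q(R)+\Delta Z.
\end{aligned}
$$

The matrix in the first line has norm at most $\tilde\rho$ on $\mathbf 1^\perp$. In the third line,

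$$
R-\alpha\mathcal Q(R)=(1-\alpha r)R+\alpha r\bigl(R-\mathcal Q(R)/r\bigr),
$$

so (1) and convexity of the squared norm give $\|R-\alpha\mathcal Q(R)\|_T\le q\|R\|_T$. With (11), the three lines yield, in turn,

$$
\sigma\|Z^\perp\|_T\le^+\|V\|_T,\qquad \|\Delta Z\|_T\le^+N\|V\|_T,\qquad (\lambda-q)\|R\|_T\le^+\|\Delta Z\|_T.
$$

Finally, by (1),

$$
\|V\|_T\le\|U\|_T+b\sqrt C\,\|R\|_T\le^+\|U\|_T+\ell\|V\|_T.
$$

Thus $\|V\|_T\le^+\|U\|_T/(1-\ell)$. ∎

### B. Proof of Lemma III.1

Let $G=\mathbf 1\nabla f(\bar x)^\top$. At each time put $\|Y\|_B^2=\sum_iy_i^\top B_i^{-1}y_i$, and let $\|\cdot\|_{T,B}$ be the norm $\|\cdot\|_T$ built from $\|\cdot\|_B$. Assumption II.2 and $s_i=B_ip_i$ give

$$
\|Y\|^2/L\le\|Y\|_B^2\le\|Y\|^2/\mu,\qquad \mu\|P\|^2\le\|S\|_B^2. \tag{12}
$$

The definition of $\Gamma$ and (4) give $0<\eta\kappa\le\Gamma<1/2$.

*Step 1: Tracking.* By (3), $n\|\bar s-\nabla f(\bar x)\|^2\le L^2\|X^\perp\|^2$. Hence, by Pythagoras,

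$$
\|S-G\|^2\le L^2\|X^\perp\|^2+\|S^\perp\|^2.
$$

Apply Lemma A.1 to $X$, with $\|U_x\|=\eta\|P\|$, and then to $S$, with $\|U_s\|\le L\|\Delta X\|$:

$$
\|X^\perp\|_T\le^+\frac{\eta\|P\|_T}{\sigma(1-\ell_x)},\qquad \|S^\perp\|_T\le^+\frac{LN\eta\|P\|_T}{\sigma(1-\ell_x)(1-\ell_s)}.
$$

Therefore $\|S-G\|_T\le^+\mu\Gamma\|P\|_T$, and (12) turns this into

$$
\|S-G\|_{T,B}\le^+\Gamma\|S\|_{T,B}. \tag{13}
$$

*Step 2: Descent.* Let $\Phi=\frac{2n}{\eta}\bigl(f(\bar x)-f(x^*)\bigr)\ge0$. Smoothness, (3) and $n\|\bar p\|^2\le\|P\|^2$ give

$$
\Delta\Phi\le-2\langle G,P\rangle+\eta L\|P\|^2.
$$

Here $2\langle G,P\rangle=\|G\|_B^2+\|S\|_B^2-\|S-G\|_B^2$, and $\eta L\|P\|^2\le\Gamma\|S\|_B^2$ by (12).

Strong convexity gives $\|\nabla f(\bar x)\|^2\ge2\mu(f(\bar x)-f(x^*))$, so $\Phi\le\frac\kappa\eta\|G\|_B^2$. By (4), $(1-\lambda^2)\Phi\le(2-4\Gamma)\|G\|_B^2$. Adding this to the bound on $\Delta\Phi$ and using $1-4\Gamma\le(1-2\Gamma)^2$, we obtain

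$$
\Phi(t+1)-\lambda^2\Phi(t)\le(1-2\Gamma)^2\|G\|_B^2+\|S-G\|_B^2-(1-\Gamma)\|S\|_B^2.
$$

Multiply by $\lambda^{-2t}$, take expectations and sum over $t\le T$. The left side telescopes to at least $-\Phi(0)$, so

$$
(1-\Gamma)\|S\|_{T,B}^2\le\Phi(0)+(1-2\Gamma)^2\|G\|_{T,B}^2+\|S-G\|_{T,B}^2. \tag{14}
$$

*Step 3: Closing the loop.* By (13), $\|G\|_{T,B}\le^+(1+\Gamma)\|S\|_{T,B}$. Since $(1-2\Gamma)(1+\Gamma)\le1-\Gamma$, taking square roots in (14) gives

$$
\sqrt{1-\Gamma}\;\|S\|_{T,B}\le^+\sqrt{(1-\Gamma)^2+\Gamma^2}\;\|S\|_{T,B}.
$$

The left radicand exceeds the right one by $\Gamma(1-2\Gamma)>0$. Hence $\|S\|_{T,B}$ is bounded in $T$, and by (12) and (13) so are $\|P\|_T$ and $\|G\|_T$.

Lemma A.1, applied to $X$ and then to $S$, now bounds $\|X^\perp\|_T$, $\|R_x\|_T$, $\|S^\perp\|_T$ and $\|R_s\|_T$. The inequality $\mu\|\bar x-x^*\|\le\|\nabla f(\bar x)\|$ bounds $\|\bar x-x^*\|_T$. Let $T\to\infty$. ∎

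### C. Proof of Theorem III.2

(a) Take $\lambda^2=1-\min\{\eta/\kappa,\omega/5\}$. Since $\nu\le\phi$, (10) gives $1-\lambda\le1-\lambda^2\le\frac15\min\{\gamma\nu,\omega\}$. Consequently

$$
\sigma\ge\tfrac45\gamma\nu,\qquad \lambda-q_z\ge\tfrac45\omega,\qquad N\le\frac{9\phi}{4\nu},\qquad \ell_z\le\frac9{32}<\frac13.
$$

The square root in the definition of $\Gamma$ is then at most $4\phi/\nu$, so

$$
\Gamma\le\frac{\gamma\nu^2}{30\phi}\cdot\frac5{4\gamma\nu}\cdot\frac32\cdot\frac{4\phi}{\nu}=\frac14.
$$

The left side of (4) is at most $1$, so Lemma III.1 applies.

(b) The first inequality in (9) bounds the ratios of $\varepsilon_2,\varepsilon_4,\varepsilon_5$ to $\varepsilon_3$. Substituting into the other three and using $\hat\varepsilon\ge\varepsilon_3$ gives

$$
\eta\le\frac{\gamma\nu^2}{30\kappa\phi}\sqrt{\frac{\varepsilon_3}{\hat\varepsilon}},\qquad \frac{144\,C\gamma^2\phi^2}{\nu^2}\le\frac{1-c_z}{\bar\tau_z}\le\frac{(1-q_z)^2}{3}. \tag{15}
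$$

The last step is the scalar inequality in the second line of (6), at $\lambda=1$. As $\phi\le2$, we get $108\,C\gamma^2\phi^4\le\nu^2\omega^2$, and (10) follows.

(c) Now $\hat\varepsilon\ge12\kappa^4\varepsilon_3$, so (15) gives $\eta\le\gamma\nu^2/(100\kappa^3\phi)$. A nonnegative matrix with $Av<v$ for some $v>0$ has spectral radius below one. Take

$$
a_x=1,\qquad a_s=\frac{30L^2\phi^2}{\nu^2},\qquad h_z=\frac{\nu^2a_z}{8C\phi^2},\qquad v_0=\frac{3\kappa^4(L^2a_x+a_s)}{nL^2}.
$$

Then $v_0'<v_0$, because $\eta<\kappa$. Whenever $u_z<\frac18\gamma^2\nu^2a_z$, we have

$$
w_z<\tfrac14\gamma^2\nu^2a_z,\qquad m_z<\tfrac{15}4b^2a_z. \tag{16}
$$

This applies to $z=x$, since $u_x\le16\cdot31\,\eta^2\kappa^6\phi^2/\nu^2<\frac18\gamma^2\nu^2$. It then applies to $z=s$, since $u_s<\frac{15}4L^2b^2=\frac18\gamma^2\nu^2a_s$. Inserting (16) into (5), and using (15) with $\phi\le2$, gives

$$
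a_z'<\Bigl(\frac{1+\tilde\rho^2}2+\frac{1-\tilde\rho}2\Bigr)a_z\le a_z,\qquad h_z'<\Bigl(c_z+\frac{10\,\bar\tau_zC\gamma^2\phi^4}{\nu^2}\Bigr)h_z<h_z.
$$

Thus $Av<v$. ∎
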